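\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\tN}{\widetilde N}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sharp polynomial rates in the functional central limit theorem for subcritical non linear compound marked Hawkes processes}
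\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Brownian approximation, in functional $1$-Wasserstein distance, of a compensated compound marked Hawkes process with Lipschitz subcritical dynamics and empty past. For every $p>2$, we obtain the rate $T^{1/p-1/2}$ when the claims have a weak moment of order $p$, the excitation marks have a weak moment of order $p/2$, and the integrated tail of the kernel is $O(u^{1/p-1/2})$. The first condition is always necessary. All three are necessary for a class of excitatory processes which contains the linear self-exciting ones. In particular, Massat's bound $T^{-1/10}\ln T$ improves, under his hypotheses, to the optimal $o(T^{-1/4})$. The proof runs the Malliavin--Stein method on all dyadic scales at once.
\end{abstract}

\section{Introduction}

In a Hawkes process \cite{Hawkes}, each event modifies the rate at which later events occur. In the compound marked model, the $i$-th event of the counting process $H$ occurs at time $T_i$ and carries a mark $X_i$. The marks are independent with law $\vartheta$, and each of them determines a claim $g(X_i)$ and an excitation strength $b(X_i)$. The total claim and the intensity of $H$ are
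\begin{equation}\label{eq:model}
L_t=\sum_{i=1}^{H_t}g(X_i),\qquad \lambda_t=h\Big(\mu+\sum_{0<T_i<t}b(X_i)\phi(t-T_i)\Big),\qquad t\ge0 .
\end{equation}
Here $h\geq0$ is Lipschitz, and $\phi$, $b$, $g$ may take both signs. In the subcritical regime, the normalized martingale
\begin{equation}\label{eq:F}
F^{(T)}_t:=\frac{M_{tT}}{\sqrt T},\quad t\in[0,1],\qquad\text{where}\quad M_t:=L_t-\EE[g(X_1)]\int_0^t\lambda_s\,ds,
\end{equation}
is close in law to a Brownian motion $\tilde\sigma B$. We ask how the error depends on the tails of $g(X_1)$, $b(X_1)$ and $\phi$. The error is measured by
\[
\Wcal(T):=d_W\big(F^{(T)},\tilde\sigma B\big)=\sup_f\big\{\EE f(F^{(T)})-\EE f(\tilde\sigma B)\big\},
\]
where $f$ ranges over the measurable functionals of c\`adl\`ag paths that are $1$-Lipschitz for the uniform norm.

\subsection{Limit theorems for Hawkes processes}

The functional central limit theorem (fCLT) is due to Bacry, Delattre, Hoffmann and Muzy \cite{BDHM} for linear processes and to Zhu \cite{Zhu} for monotone non linear ones. Linear marked processes are treated by Karabash and Zhu \cite{KZ} and by Horst and Xu \cite{HX}. Recently, Cheng and Wang \cite{CW} proved an fCLT, without rate, for unmarked multivariate non linear processes with integrable signed kernels.

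Quantitative results for one-dimensional marginals rest on the Poisson imbedding of Br\'emaud and Massouli\'e \cite{BM} and on the Malliavin--Stein method of Peccati, Sol\'e, Taqqu and Utzet \cite{PSTU}. We refer to Torrisi \cite{Torrisi}, Hillairet, Huang, Khabou and R\'eveillac \cite{HHKR}, Coutin, Massat and R\'eveillac \cite{CMR}, and Massat \cite{Massat2}. At the level of paths, Besan\c con, Coutin, Decreusefond and Moyal \cite{BCDM} obtained the rate $T^{-1/6}\ln T$ for an interpolated linear process. The work closest to ours is that of Massat \cite[Theorem 3.1]{Massat}, which gives, for the model \eqref{eq:model},
\begin{equation}\label{eq:massat}
\Wcal(T)=O\big(T^{-1/10}\ln T\big)\quad\text{if}\quad \EE|g(X_1)|^4+\EE|b(X_1)|^2+\int_0^\infty t|\phi(t)|\,dt<\infty .
\end{equation}

For sums of independent variables with $p$ moments, the benchmark $T^{1/p-1/2}$ comes from Koml\'os, Major and Tusn\'ady \cite{KMT} and Sakhanenko \cite{Sakh}. Berkes, Liu and Wu \cite{BLW} extended the almost sure version to stationary functions of independent innovations. Li and Wu \cite{LW} found the critical decay exponent of the physical dependence measure for this result, and also gave Wasserstein bounds. For Hawkes processes, their condition asks for much more decay of $\phi$ than \eqref{eq:massat} does (Remark \ref{rem:main}).

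\subsection{Our contribution}

Let $p>2$ and $\bar\phi(u):=\int_u^\infty|\phi(t)|\,dt$. Consider the following conditions, as $u\to\infty$:
\begin{align}
\PP(|g(X_1)|>u)&=O(u^{-p}),\tag{G}\label{G}\\
\PP(|b(X_1)|>u)&=O(u^{-p/2}),\tag{B}\label{B}\\
\bar\phi(u)&=O(u^{1/p-1/2}).\tag{K}\label{K}
\end{align}
For subcritical Lipschitz dynamics (Assumption \ref{ass}), we prove that they imply $\Wcal(T)=O(T^{1/p-1/2})$. For excitatory processes (Definition \ref{def:exc}) they are equivalent to this bound. The same holds with $o$ in place of $O$. The hypotheses in \eqref{eq:massat} thus give $\Wcal(T)=o(T^{-1/4})$, with no logarithmic factor, and no better bound holds on that class. We only treat polynomial rates, and do not address the logarithmic corrections to $T^{-1/2}$ for light-tailed marks.

As in \cite{Barbour,CD,Massat}, we use the Ornstein--Uhlenbeck interpolation, and we integrate by parts on the Poisson space as in \cite{HHKR,CMR,Massat}. We add three ingredients.
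\begin{itemize}
\item Third derivatives of the test function are expanded in the Schauder basis. In each term, the two coarser directions are integrated by parts against the Gaussian noise. The finest one is summed over time at no cost, because basis functions of one level have disjoint supports.
\item The resulting bounds are functions of the whole path, so they are correlated with the Malliavin derivatives. We use them as densities, and show that the dynamics remain subcritical under the new measure.
\item The marks are truncated at two levels, one for coarse scales and one for fine scales. This avoids a logarithmic loss.
\end{itemize}
Dyadic decompositions and truncation are classical in strong approximation \cite{KMT,Sakh}, and Stein's method was brought to that subject by Chatterjee \cite{Chat}.

Section \ref{sec:not} contains the tools and the model. The main result is stated and proved in Section \ref{sec:main}, using the lemmata of Section \ref{sec:tech}.

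\section{Notation and preliminaries}\label{sec:not}

\subsection{General notations}

We write $\|w\|_\infty$ for the uniform norm of a path and $\|Z\|_r$ for the $\LL^r(\PP)$ norm of a random variable. The $m$-th derivative of $v$ at $w$ in the directions $w_1,\dots,w_m$ is $\nabla^mv(w)[w_1,\dots,w_m]$. We set $m_{g,r}:=\EE|g(X_1)|^r$ and $m_{b,r}:=\EE|b(X_1)|^r$. The positive constants $c,C$ may change from line to line. They depend only on the model and on $p$, and so does the meaning of ``$T$ large''.

\subsection{Elements of stochastic analysis on the Poisson space}

Let $N$ be a Poisson measure on $\RR\times(0,\infty)\times\RR$. Its points are written $z=(s,\theta,x)$ or $z'=(t,\theta',x')$, its intensity is $dz=ds\,d\theta\,\vartheta(dx)$, and $\tN:=N-dz$. The Malliavin derivative is $D_zF:=F(N+\delta_z)-F(N)$. We denote by $\EE_s$ and $\PP_s$ integration over the points with time at least $s$, the earlier points being frozen. This gives a predictable version of the conditional expectation.

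We use three standard facts. The first is the Mecke formula \cite[Theorem 4.1]{LPbook}: $\EE\int G(z,N)N(dz)=\int\EE G(z,N+\delta_z)\,dz$ for $G$ non-negative or integrable. For $F$ bounded and $V$ predictable with $\EE\int|V|dz<\infty$, it gives
\begin{equation}\label{eq:ibp}
\EE\Big[F\int V\,d\tN\Big]=\int\EE[V(z)D_zF]\,dz .
\end{equation}
The second is the covariance identity \cite{LP}: for square integrable $F$ and $G$,
\begin{equation}\label{eq:cov}
\operatorname{Cov}(F,G)=\int\EE\big[\EE_s[D_zF]\,\EE_s[D_zG]\big]\,dz .
\end{equation}
The third is the Bichteler--Jacod inequality \cite{MR}: for $r\ge2$ and $V$ predictable with values in a Hilbert space,
\begin{equation}\label{eq:BJ}
\EE\sup_{t\le T}\Big|\int_{0<s\le t}V\,d\tN\Big|^r\le C_r\,\EE\Big[\Big(\int|V|^2dz\Big)^{r/2}+\int|V|^rdz\Big],
\end{equation}
where $C_r$ depends only on $r$. Let $V\ge0$ and $\eps_0>0$. The H\"older and Young inequalities give $(\int V^2dz)^{1/2}\le\eps_0\int Vdz+C_{r,\eps_0}(\int V^rdz)^{1/r}$. Since $\eps_0$ is arbitrary, \eqref{eq:BJ} yields
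\begin{equation}\label{eq:pos}
\Big\|\int V\,dN\Big\|_r\le(1+\eps_0)\Big\|\int V\,dz\Big\|_r+C_{r,\eps_0}\Big(\EE\int V^rdz\Big)^{1/r}.
\end{equation}
These facts also hold under $\EE_s$, for integrals over times after $s$.

\subsection{Non linear compound marked Hawkes processes}

\begin{assumption}\label{ass}
The kernel $\phi:\RR_+\to\RR$ is locally bounded and integrable, $h:\RR\to\RR_+$ is $\alpha$-Lipschitz with $h(\mu)>0$, $0<m_{g,2}<\infty$, and
\[
\kappa:=\alpha\, m_{b,1}\|\phi\|_{\LL^1}<1 .
\]
\end{assumption}

The conditions $h(\mu)>0$ and $m_{g,2}>0$ only exclude the case $M\equiv0$. We realize \eqref{eq:model} by Poisson imbedding:
\begin{equation}\label{eq:sde}
\lambda_t=h\Big(\mu+\int_{0<s<t}\phi(t-s)b(x)\ind{\theta\le\lambda_s}N(dz)\Big),\qquad M_t=\int_{0<s\le t}g(x)\ind{\theta\le\lambda_s}\tN(dz).
\end{equation}
A point of $N$ is \emph{accepted} if $\theta\le\lambda_s$. Since $\kappa<1$, Picard iteration \cite{BM,Massoulie} gives a non-explosive solution with bounded mean. It also gives a stationary solution $\lambda^\infty$, with finite mean, of the equation in which the integral runs over all $s<t$. We put
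\[
\sigma^2:=\EE\lambda_0^\infty,\qquad\tilde\sigma^2:=\sigma^2m_{g,2}.
\]
Note that $\sigma>0$, because $h(\mu)>0$.

\begin{definition}\label{def:exc}
The process is \emph{excitatory} if $\phi\ge0$, $b\ge0$, $\kappa>0$, and there is $\alpha'>0$ such that $h(u)-h(u')\ge\alpha'(u-u')$ for all $u\ge u'\ge\mu$.
\end{definition}

This covers linear self-exciting processes. The same slope condition is used in \cite{CW} to characterize the admissible centerings of the counts.

We define the size of a mark and its truncated moments by
\[
y(x):=1+|g(x)|+|b(x)|^{1/2},\qquad \eps(a):=\int y^2\ind{y>a}d\vartheta,\qquad m_r(a):=\int y^r\ind{y\le a}d\vartheta .
\]
For $a\in[0,\infty]$, let $\lambda^{[a]}$ and $M^{[a]}$ solve \eqref{eq:sde} with the same $N$, but with $b\ind{y\le a}$ and $g\ind{y\le a}$ in place of $b$ and $g$. Thus $M^{[0]}=0$ and $M^{[\infty]}=M$.

For $a<\infty$, the intensity $\lambda^{[a]}$ is bounded on $[0,T]$ by an affine function of the number of accepted points. By comparison with a linear birth process, $\sup_{t\le T}\lambda^{[a]}_t$ has moments of all orders. This remains true after adding a point, and under $\EE_s$ for every past with finitely many accepted points. Our conditional estimates hold for every such past.

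\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $p>2$.
\begin{enumerate}
\item[(i)] If \eqref{G}, \eqref{B} and \eqref{K} hold, then, as $T\to\infty$,
\begin{equation}\label{eq:rate}
d_W\big(F^{(T)},\tilde\sigma B\big)=O\big(T^{1/p-1/2}\big).
\end{equation}
\item[(ii)] Conversely, \eqref{eq:rate} implies \eqref{G}. If the process is excitatory, it also implies \eqref{B} and \eqref{K}.
\item[(iii)] Both statements remain true when $O$ is replaced by $o$ in all of \eqref{G}, \eqref{B}, \eqref{K} and \eqref{eq:rate}.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let Assumption \ref{ass} hold.
\begin{enumerate}
\item[(i)] If $m_{g,4}$, $m_{b,2}$ and $\int_0^\infty t^{1/4}|\phi(t)|dt$ are finite, then $\Wcal(T)=o(T^{-1/4})$. For every positive function $\omega$ tending to $0$, some model satisfying the hypotheses in \eqref{eq:massat} has $\Wcal(T)\ne O(\omega(T)T^{-1/4})$.
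\item[(ii)] Suppose that the process is excitatory, $\PP(|g(X_1)|>u)\asymp u^{-p_g}$, $\PP(b(X_1)>u)\asymp u^{-p_b}$ and $\bar\phi(u)\asymp u^{-\gamma}$, with $p_g>2$, $p_b>1$ and $\gamma>0$. Then
\[
\Wcal(T)\asymp T^{-\min\left\{\frac12-\frac1{p_g},\ \frac12-\frac1{2p_b},\ \gamma\right\}} .
\]
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:main}
\begin{enumerate}
\item The upper bound needs no monotonicity, no uniform lower bound on $h$, and no independence between $g(X_1)$ and $b(X_1)$. Some restriction is needed for the necessity of \eqref{B} and \eqref{K}, since $b$ and $\phi$ play no role when $h$ is constant.
\item The exponent $p/2$ arises because a mark of strength $b$ triggers about $b$ events, which move the martingale by about $\sqrt b$.
\item Theorem 2.1 of \cite{LW} assumes $\sum_jj^{1/2-1/p}\delta_{j,p}<\infty$, where $\delta_{j,p}$ is the $\LL^p$ effect, at lag $j$, of resampling one innovation. Take a stationary unmarked linear process with $\phi(t)\asymp t^{-1-\gamma}$, and the unit time blocks of $N$ as innovations. Resampling a block changes on average at least $cj^{-1-\gamma}$ points at lag $j$, so the martingale increments have $\delta_{j,p}\ge cj^{-(1+\gamma)/p}$. In this representation the condition forces $\gamma>3p/2-2$, whereas \eqref{K} reads $\gamma\ge1/2-1/p$. For $p=4$, this is $\gamma>4$ against $\gamma\ge1/4$.
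\end{enumerate}
\end{remark}

We now prepare the proof. Dividing $g$ by $\tilde\sigma$, we assume from now on that $\tilde\sigma=1$. We work with unscaled paths on $[0,T]$, for $T$ large. Set
\begin{equation}\label{eq:param}
\eta:=\min\Big\{1,\frac p2-1\Big\},\qquad\delta:=\frac{\eta}{p(3p+11)},\qquad R:=T^{1/p},\qquad\rho:=RT^{-\delta},\qquad A:=RT^{-3\delta}.
\end{equation}
Under \eqref{G} and \eqref{B} we have $\vartheta(y>u)=O(u^{-p})$. Hence $\int y^{2+\eta}d\vartheta<\infty$, and
\begin{equation}\label{eq:mom}
\eps(a)=O(a^{2-p}),\qquad m_{2p}(a)=O(a^p),\qquad m_3(R)\le CR^{1-\eta}=CRT^{-(3p+11)\delta}.
\end{equation}
In the first two estimates, $O$ becomes $o$ if it does in \eqref{G} and \eqref{B}.

Let $\Pi_k$ be linear interpolation on the grid of mesh $T2^{-k}$. Define the integers $n_1\le n$ by
\[
1\le T2^{-n}<2,\qquad A^p/2<T2^{-n_1}\le A^p,
\]
so that $n\asymp\ln T$. Let $E$ be the space of paths $w$ with $w(0)=0$ and $\Pi_nw=w$. Its Schauder basis is as follows. At level $0$ there is one function $S_{0,1}(t)=t/T$, and we put $I_{0,1}=(0,T]$. At level $k\in\{1,\dots,n\}$ there are the tent functions $S_{k,j}$ of height one on $I_{k,j}=((j-1)T2^{1-k},jT2^{1-k}]$, for $1\le j\le2^{k-1}$. We write $|w|$ for the Euclidean norm of the coordinates of $w\in E$. We use the following elementary properties.
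\begin{itemize}
\item On $E$, the map $\Pi_k$ keeps the coordinates of level at most $k$ and deletes the others.
\item The coordinates of $\Pi_nB$ are independent. Their variance at level $k$ is $\nu_k$, where $\nu_0=T$ and $\nu_k=T2^{-k-1}$ for $k\ge1$. In particular $|I_{k,j}|\le4\nu_k$.
\item For $s\in(0,T]$, the path $e_s:=\Pi_n\mathbf 1_{[s,T]}$ has only one non-zero coordinate at level $k$. Its modulus is at most $1$, and its index $j=j(k,s)$ is determined by $s\in I_{k,j}$.
\end{itemize}

Put $P_0:=\Pi_n-\Pi_{n_1}$, $P_1:=\Pi_{n_1}$, $A_0:=A$ and $A_1:=R$. For $i\in\{0,1\}$, let $\lambda^i:=\lambda^{[A_i]}$ and $e^i_s:=P_ie_s$. We approximate $M$ by
\begin{equation}\label{eq:Y}
Y:=P_0M^{[A]}+P_1M^{[R]}=\int_{0<s\le T}U\,d\tN,\qquad U(z):=\sum_{i=0}^1g(x)\ind{y(x)\le A_i}\ind{\theta\le\lambda^i_s}\,e^i_s .
\end{equation}
By Brownian scaling,
\begin{equation}\label{eq:three}
\sqrt T\,\Wcal(T)\le\EE\|M-Y\|_\infty+\sup_f|\EE f(Y)-\EE f(\Pi_nB)|+\EE\|B-\Pi_nB\|_\infty,
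\end{equation}
where $f:E\to\RR$ is $1$-Lipschitz for $\|\cdot\|_\infty$. Most of the work concerns the middle term.

\begin{theorem}\label{thm:middle}
Under Assumption \ref{ass}, \eqref{G} and \eqref{B},
\[
\sup_f|\EE f(Y)-\EE f(\Pi_nB)|\le C\|\bar\phi\|_{\LL^2(0,T)}+o(R).
\]
\end{theorem}

\begin{proof}
All estimates below are uniform in $f$.

\medskip\noindent\textbf{Step 1: Interpolation.}
Let $\Xi\in E$ have independent standard Gaussian coordinates, and take $Y,B,\Xi$ independent. For $\tau\in[0,1]$, set
\begin{equation}\label{eq:smooth}
\Gamma_\tau:=\sqrt\tau\,\Pi_nB+\rho\,\Xi,\qquad f_\tau(w):=\EE f(w+\Gamma_\tau),\qquad v_\tau(w):=\frac{f_\tau(\sqrt{1-\tau}\,w)}{1-\tau}\quad(\tau<1),
\end{equation}
and $J(\tau):=\EE f_\tau(\sqrt{1-\tau}\,Y)$. Bounding each level by its largest coordinate gives $\EE\|\rho\,\Xi\|_\infty\le C\rho n^{3/2}=o(R)$. Hence $J(0)=\EE f(Y)+o(R)$ and $J(1)=\EE f(\Pi_nB)+o(R)$.

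The function $J$ is continuous on $[0,1]$. Since $\Pi_nB=\int_0^Te_t\,dB_t$, the heat equation gives, for $0<\tau<1$,
\[
2J'(\tau)=\int_0^T\EE\nabla^2v_\tau(Y)[e_t,e_t]\,dt-\EE\nabla v_\tau(Y)[Y].
\]
For $i,j\in\{0,1\}$, define $c_{ij}:=\int g^2\ind{y\le A_i\wedge A_j}d\vartheta$, $\gamma^{ij}_t:=c_{ij}\EE[\lambda^i_t\wedge\lambda^j_t]$, and
\begin{equation}\label{eq:S}
\mathcal S(v):=\EE\nabla v(Y)[Y]-\sum_{i,j}\int_0^T\gamma^{ij}_t\,\EE\nabla^2v(Y)[e^i_t,e^j_t]\,dt .
\end{equation}
As $e_t=e^0_t+e^1_t$, we obtain
\begin{equation}\label{eq:J}
2J'(\tau)=-\mathcal S(v_\tau)+\sum_{i,j}\int_0^T(1-\gamma^{ij}_t)\,\EE\nabla^2v_\tau(Y)[e^i_t,e^j_t]\,dt .
\end{equation}

\noindent\textbf{Step 2: The Malliavin--Stein term.}
Let $\tau_0:=R^2T^{4\delta}A^{-p}=T^{2/p-1+(3p+4)\delta}$. It is less than $1$ because $2+\eta<p$. Moreover $\tau_0T/\rho^2=T^{(3p+6)\delta}$. Proposition \ref{prop:stein} and Lemma \ref{lem:env} give
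\[
\int_0^1|\mathcal S(v_\tau)|\,d\tau\le C\sqrt n\,RT^{-(3p+8)\delta}\,n^3\Big(\frac{\tau_0T}{\rho^2}+\ln\frac1{\tau_0}\Big)\le Cn^5RT^{-2\delta}=o(R).
\]

\noindent\textbf{Step 3: The variance term.}
Since $m_{g,2}\sigma^2=1$, Lemma \ref{lem:first} gives $|1-\gamma^{ij}_t|\le C\eps(A)+C\EE|\lambda_t-\lambda^\infty_t|$, and then
\[
\|1-\gamma^{ij}\|_{\LL^2(0,T)}\le C\sqrt T\eps(A)+C\|\bar\phi\|_{\LL^2(0,T)} .
\]
By \eqref{eq:mom}, $\sqrt T\eps(A)\le CRT^{-(p-2)(\frac1{2p}-3\delta)}=o(R)$. By Lemma \ref{lem:var}, the sum in \eqref{eq:J} is at most $4\tau^{-1/2}\sum_{i,j}\|1-\gamma^{ij}\|_{\LL^2(0,T)}$ in modulus. Integrating in $\tau$ ends the proof.
\end{proof}

The converse statements come from the following lower bounds.

\begin{proposition}\label{prop:lower}
Let Assumption \ref{ass} hold and let $T$ be large.
\begin{enumerate}
\item[(a)] If $u>0$ and $T\,\PP(|g(X_1)|>u)\ge1$, then $\sqrt T\,\Wcal(T)\ge cu$.
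\item[(b)] If the process is excitatory, $u\ge1$ and $T\,\PP(b(X_1)>u^2)\ge1$, then $\sqrt T\,\Wcal(T)\ge cu-C\sqrt{\ln T}$.
\item[(c)] If the process is excitatory and \eqref{G}, \eqref{B} hold, then $c\,\bar\phi(T)\le\Wcal(T)+\sqrt{\eps(R)}+o(R/\sqrt T)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Omega_T:=\{\int_0^{T/2}\lambda_s\,ds\ge\sigma^2T/4\}$. The time averages of $\lambda^\infty$ are uniformly integrable with mean $\sigma^2$. By Lemma \ref{lem:first}, they differ from those of $\lambda$ by $o(1)$ in $\LL^1$. Hence $\liminf_T\PP(\Omega_T)>0$.

Let $\mathcal M$ be a set of marks with $T\vartheta(\mathcal M)\ge1$, and let $\zeta$ be the time of the first accepted point with mark in $\mathcal M$. Then
\[
\PP(\zeta\le T/2)=\vartheta(\mathcal M)\,\EE\int_0^{\zeta\wedge (T/2)}\lambda_s\,ds\ge\frac{\sigma^2}4\big(\PP(\Omega_T)-\PP(\zeta\le T/2)\big).
\]
So $\PP(\zeta\le T/2)\ge c$, uniformly in $\mathcal M$.

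(a) Take $\mathcal M=\{|g|>u\}$ and the $1$-Lipschitz functional $f(w)=\frac12\sup_{t\leq T}|w(t)-w(t-)|$. Then $f(B)=0$ and $\EE f(M)\ge cu$.

(b) Take $\mathcal M=\{b>u^2\}$. Fix $t_0,c_0>0$ with $\int_0^{t_0}\phi>0$ and $\vartheta(|g|\ge c_0)>0$. Let $f(w)=\frac12\sup_{|t-s|\le t_0}|w(t)-w(s)|$, so that $\EE f(B)\le C\sqrt{\ln T}$. For $t>\zeta$ we have $\lambda_t\ge\alpha'u^2\phi(t-\zeta)$. Therefore all points $z'$ of $N$ with
\[
\zeta<t\le\zeta+t_0,\qquad\theta'\le\alpha'u^2\phi(t-\zeta),\qquad|g(x')|\ge c_0
\]
are accepted. Given the history up to $\zeta$, their number $\mathcal N$ is Poisson with mean a fixed positive multiple of $u^2$. Davis' inequality for the martingale $\ind{\zeta\le T/2}(M_{\zeta+t}-M_\zeta)$, $t\le t_0$, gives $\EE f(M)\ge c\,\EE[\ind{\zeta\le T/2}\sqrt{\mathcal N}]\ge cu$.

(c) Let $v(w):=\int_0^{w(T)/\sqrt T}\arctan u\,du$. Since $|w(T)|\le|w|$, $e^0_t(T)=0$, $e^1_t(T)=1$ and $A\le\sqrt T$, the constant $CT^{-3/2}$ is an envelope of $v$ in the sense of Definition \ref{def:env}. Put $Z:=M^{[R]}_T/\sqrt T$ and $\bar\gamma:=\frac1T\int_0^T\gamma^{11}_tdt\le C$. Proposition \ref{prop:stein} gives
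\[
\EE[Z\arctan Z]-\bar\gamma\,\EE[(1+Z^2)^{-1}]=o(R/\sqrt T).
\]
On the other hand, $\EE[B_1\arctan B_1]=\EE[(1+B_1^2)^{-1}]$. Both functions of $Z$ are Lipschitz, and $\EE|Z-F^{(T)}_1|\le C\sqrt{\eps(R)}$ by Lemma \ref{lem:first}. Hence
\begin{equation}\label{eq:gbar}
|1-\bar\gamma|\le C\Wcal(T)+C\sqrt{\eps(R)}+o(R/\sqrt T).
\end{equation}
Induction on the points accepted by $\lambda$ shows that they are all accepted by $\lambda^\infty$. The slope condition then gives
\[
\sigma^2-\EE\lambda_t\ge\alpha'\,\EE\int_{s\le0}\phi(t-s)b(x)\ind{\theta\le\lambda^\infty_s}N(dz)=\alpha'm_{b,1}\sigma^2\bar\phi(t).
\]
Since $\bar\phi$ is non-increasing, Lemma \ref{lem:first} yields $1-\bar\gamma\ge c\bar\phi(T)-C\eps(R)$. We conclude with \eqref{eq:gbar}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Write
\[
M-Y=(M-M^{[R]})+(\mathrm{Id}-\Pi_n)M^{[A]}+(\mathrm{Id}-\Pi_{n_1})(M^{[R]}-M^{[A]}).
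\]
Apply Lemma \ref{lem:first} to the first term. Apply Lemma \ref{lem:osc} to the other two, with $(a,a',k)=(0,A,n)$ and $(A,R,n_1)$. By \eqref{eq:mom}, both $m_{2p}(A)$ and $A^{p(p-1)}\eps(A)^p$ are at most $CA^p$. Since $(TA^p)^{1/(2p)}=\sqrt{RA}$, we get
\[
\EE\|M-Y\|_\infty\le C\Big(\sqrt{T\eps(R)}+(Tm_{2p}(R))^{1/(2p)}+\sqrt{RA}\Big).
\]
Also $\EE\|B-\Pi_nB\|_\infty\le C\sqrt n$. Thus \eqref{eq:three} and Theorem \ref{thm:middle} give
\begin{equation}\label{eq:final}
\sqrt T\,\Wcal(T)\le C\Big(\sqrt{T\eps(R)}+(Tm_{2p}(R))^{1/(2p)}+\|\bar\phi\|_{\LL^2(0,T)}\Big)+o(R).
\end{equation}
By \eqref{eq:mom} and \eqref{K}, each term in the bracket is $O(R)$.

(ii) We may assume that $g(X_1)$ is unbounded. Take $T=1/\PP(|g(X_1)|>u)$ in Proposition \ref{prop:lower}(a). Then \eqref{eq:rate} gives $u=O(T^{1/p})$, which is \eqref{G}. In the excitatory case, part (b) gives \eqref{B} in the same way. Now $\sqrt{\eps(R)}=O(R/\sqrt T)$ by \eqref{eq:mom}, so part (c) gives \eqref{K}.

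(iii) Under the $o$ hypotheses, each term in the bracket of \eqref{eq:final} is $o(R)$. In the converse, the same choices give $u=o(T^{1/p})$ and then $\sqrt{\eps(R)}=o(R/\sqrt T)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) The first claim is Theorem \ref{thm:main}(iii) with $p=4$. For the second, take $\phi=b=0$ and choose $t_k\ge2^k$ with $\omega(t_k)\le4^{-k}$, for $k\ge1$. Let $g(X_1)$ equal $2^{-k}t_k^{1/4}$ on disjoint events of probability $1/t_k$, and $0$ elsewhere. Then $m_{g,4}<\infty$, while Proposition \ref{prop:lower}(a) gives $\Wcal(t_k)\ge c2^k\omega(t_k)t_k^{-1/4}$ for large $k$.

(ii) The upper bound is Theorem \ref{thm:main}(i), with $\frac12-\frac1p$ equal to the minimum. Parts (a) and (b) of Proposition \ref{prop:lower}, with $u=cT^{1/p_g}$ and $u=cT^{1/(2p_b)}$, give the lower bounds for the first two exponents. If $\gamma$ is smaller than both, use part (c) with $p=\min\{p_g,2p_b\}$.
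\end{proof}

\section{Technical lemmata}\label{sec:tech}

Assumption \ref{ass} is in force throughout, and integrals run over times in $(0,T]$ unless stated otherwise.

\subsection{Results on the truncated Hawkes processes}

We use the usual Volterra comparison. If $u\ge0$ is locally integrable and $u\le u_0+K*u$, where $K\ge0$ and $\|K\|_{\LL^1}<1$, then iteration gives $u\le\sum_{j\ge0}K^{*j}*u_0$.

Since $h$ is Lipschitz, the differences $d=|\lambda'-\lambda''|$ of the intensities that we compare satisfy inequalities of the form
\begin{equation}\label{eq:diff}
d_t\le\xi_t+\alpha\int_{s<t}|\phi(t-s)b(x)|\ind{y(x)\le a}\big|\ind{\theta\le\lambda'_s}-\ind{\theta\le\lambda''_s}\big|N(dz),
\end{equation}
with $\xi\ge0$. For the pair $(\lambda^{[a]},0)$ we can take $\xi=h(\mu)$. For the pair $(\lambda^{[a']},\lambda^{[a]})$, with $a\le a'$, we can take
\begin{equation}\label{eq:xi}
\xi_t=\alpha\int_{s<t}|\phi(t-s)b(x)|\ind{a<y(x)\le a'}\ind{\theta\le\lambda^{[a']}_s}N(dz).
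\end{equation}
For the latter pair, the integrand $V^{a,a'}$ of $M^{[a']}-M^{[a]}$ against $\tN$ satisfies
\begin{equation}\label{eq:bracket}
\iint|V^{a,a'}(s,\theta,x)|^2\,d\theta\,\vartheta(dx)\le m_{g,2}\,d_s+\eps(a)\lambda^{[a']}_s .
\end{equation}

\begin{lemma}\label{lem:first}
For $0\le a\le a'\le\infty$ and $t\geq0$, we have $\EE\lambda^{[a]}_t\le C$ and $\EE|\lambda^{[a']}_t-\lambda^{[a]}_t|\le C\eps(a)$. Moreover,
\[
\EE\|M-M^{[a]}\|_\infty^2\le CT\eps(a),\qquad\int_0^T\big(\EE|\lambda_t-\lambda^\infty_t|\big)^2dt\le C\|\bar\phi\|^2_{\LL^2(0,T)} .
\]
\end{lemma}

\begin{proof}
Taking expectations in \eqref{eq:diff} gives $\EE d\le\EE\xi+K*\EE d$, where $K=\alpha m_{b,1}|\phi|$ has integral $\kappa$. This proves the first bound. It then proves the second, because $\EE\xi_t\le C\eps(a)$ in \eqref{eq:xi}. The third follows from \eqref{eq:bracket} and Doob's inequality. Finally, $u(t)=\EE|\lambda_t-\lambda^\infty_t|$ satisfies $u\le\alpha m_{b,1}\sigma^2\bar\phi+K*u$ on $\RR_+$, the first term coming from the points before time $0$. Young's convolution inequality on $(0,T)$ gives the last bound.
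\end{proof}

For a process $d\ge0$ and $\ell>0$, let $[d]_{r,\ell}:=\sup_\omega\|\int_0^T\omega_td_t\,dt\|_r$. The supremum is over deterministic weights $\omega:[0,T]\to[0,1]$ with $\int\omega\le\ell$.

\begin{lemma}\label{lem:gronwall}
Let $r\ge2$ and $a<\infty$. Let $\lambda',\lambda''\ge0$ be predictable, with suprema on $[0,T]$ in $\LL^r$, and suppose that \eqref{eq:diff} holds. Then
\[
[d]_{r,\ell}\le C_r\Big([\xi]_{r,\ell}+\big(m_{2r}(a)[\xi]_{1,\ell}\big)^{1/r}\Big),
\]
where $C_r$ does not depend on $a$, $\ell$ or $T$.
\end{lemma}

\begin{proof}
We may assume $\|\phi\|_{\LL^1}>0$. If $\omega$ is an admissible weight, so is $\tilde\omega_s:=\|\phi\|_{\LL^1}^{-1}\int_s^T\omega_t|\phi(t-s)|dt$. By \eqref{eq:diff}, $\int\omega_td_t\,dt\le\int\omega_t\xi_t\,dt+\int VdN$, where
\[
V(z)=\alpha\|\phi\|_{\LL^1}\tilde\omega_s|b(x)|\ind{y(x)\le a}\big|\ind{\theta\le\lambda'_s}-\ind{\theta\le\lambda''_s}\big| .
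\]
We have $\int Vdz\le\kappa\int\tilde\omega_sd_s\,ds$ and $\int V^rdz\le C_rm_{2r}(a)\int\tilde\omega_sd_s\,ds$. Taking expectations gives $[d]_{1,\ell}\le[\xi]_{1,\ell}/(1-\kappa)$. Next, \eqref{eq:pos} gives
\[
[d]_{r,\ell}\le[\xi]_{r,\ell}+(1+\eps_0)\kappa[d]_{r,\ell}+C_{r,\eps_0}\big(m_{2r}(a)[d]_{1,\ell}\big)^{1/r}.
\]
Choose $\eps_0$ with $(1+\eps_0)\kappa<1$, and use that $[d]_{r,\ell}$ is finite.
\end{proof}

\begin{lemma}\label{lem:osc}
For $0\le a\le a'<\infty$, $k\geq0$ and $\ell=T2^{-k}$,
\[
\EE\big\|(\mathrm{Id}-\Pi_k)(M^{[a']}-M^{[a]})\big\|_\infty^{2p}\le CT\big(\ell^{p-1}\eps(a)^p+m_{2p}(a')\big).
\]
\end{lemma}

\begin{proof}
Put $q:=(\ell\, m_{2p}(a'))^{1/p}$. Lemma \ref{lem:gronwall} for the pair $(\lambda^{[a']},0)$ gives $[\lambda^{[a']}]_{p,\ell}\le C(\ell+q)$. For $\xi$ in \eqref{eq:xi}, we have $[\xi]_{1,\ell}\le C\ell$. Writing $\int\omega_t\xi_t\,dt$ as an integral against $N$, as in the previous proof, and using \eqref{eq:pos}, we get
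\[
[\xi]_{p,\ell}\le C\eps(a)[\lambda^{[a']}]_{p,\ell}+Cq\le C(\ell\eps(a)+q).
\]
A second application of Lemma \ref{lem:gronwall} gives the same bound for $[d]_{p,\ell}$, where $d=|\lambda^{[a']}-\lambda^{[a]}|$.

Let $I$ be a cell of the grid. By \eqref{eq:bracket}, $\|\int_{s\in I}|V^{a,a'}|^2dz\|_p\le C(\ell\eps(a)+q)$. By Lemma \ref{lem:first}, $\EE\int_{s\in I}|V^{a,a'}|^{2p}dz\le Cq^p$. So, by \eqref{eq:BJ}, the oscillation of $M^{[a']}-M^{[a]}$ on $I$ has $2p$-th moment at most $C((\ell\eps(a))^p+q^p)$. This oscillation bounds the interpolation error on $I$. It remains to sum over the $T/\ell$ cells.
\end{proof}

\subsection{The multiscale Malliavin--Stein method}

In this subsection we assume \eqref{G} and \eqref{B}, and $T$ is large. Points with $y(x)>R$ affect neither $\lambda^i$ nor $Y$, so all marks are restricted to $\{y\le R\}$. For $z=(s,\theta,x)$ and $z'=(t,\theta',x')$ with $t>s$, put
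\[
d_z(t):=\sum_i|D_z\lambda^i_t|,\qquad\chi_z(t,\theta'):=\sum_i\big|D_z\ind{\theta'\le\lambda^i_t}\big|,\qquad W_z(z'):=D_zU(z').
\]
These are predictable in $t$. We have $\chi_z\le2$ and $\int\chi_z(t,\theta')d\theta'=d_z(t)$. Moreover,
\begin{equation}\label{eq:W}
W_z(z')=a_0e^0_t+a_1e^1_t,\qquad\text{with}\quad|a_0|+|a_1|\le y(x')\chi_z(t,\theta')\quad\text{and}\quad|a_i|\le A_i .
\end{equation}
Define the $E$-valued process
\[
\Delta_z(u):=U(z)+\int_{s<t\le u}W_z(z')\,\tN(dz'),\qquad u\in[s,T].
\]
The integral in \eqref{eq:Y} is a finite sum minus a Lebesgue integral, so $D_zY=\Delta_z(T)$ pathwise.

We equip $E$ with the additional norm
\[
|w|_*:=T^{-\delta}\Big(\frac{|P_0w|}{A}+\frac{|P_1w|}{R}\Big).
\]
For $T$ large, $|w|_*\le|w|/A$. Also, $|U(z)|_*$ and $|W_z(z')|_*$ are at most $2\sqrt{n+1}\,T^{-\delta}\le T^{-\delta/2}$. Let $\Bcal_z$ be the event $\{\sup_u|\Delta_z(u)|_*>T^{-\delta/2}\}$.

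\begin{lemma}\label{lem:shift}
For every $z$ and $r\ge2$, we have $\EE_s\sup_u|\Delta_z(u)|_*^{2r}\le C_rn^rT^{-2r\delta}$. For $T$ large,
\[
\PP_s(\Bcal_z)+\EE_s\Big[\mathbf 1_{\Bcal_z}\int_s^Td_z(t)\,dt\Big]\le T^{-20}.
\]
\end{lemma}

\begin{proof}
On $(s,T]$, the pair $(\lambda^i+D_z\lambda^i,\lambda^i)$ satisfies \eqref{eq:diff} with $a=A_i$ and $\xi_t=\alpha A_i^2|\phi(t-s)|$. We have $m_{2r}(A_i)\le CA_i^{2r-2}$. Lemma \ref{lem:gronwall}, under $\EE_s$ and with $\ell=T$, gives
\[
\EE_s\Big(\int_s^T|D_z\lambda^i_t|\,dt\Big)^r\le C_rA_i^{2r}.
\]
Since $|e^i_t|^2\le n+1$, inequality \eqref{eq:BJ} now gives
\[
\EE_s\sup_u|P_i\Delta_z(u)|^{2r}\le C_rn^r\big(A_i^{2r}+m_{2r}(A_i)A_i^2\big)\le C_rn^rA_i^{2r}.
\]
This is the first claim. It implies $\PP_s(\Bcal_z)\le C_r(nT^{-\delta})^r$. Take $r$ large and use the Cauchy--Schwarz inequality.
\end{proof}

\begin{definition}\label{def:env}
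A function $\Psi:E\to[T^{-4},1]$ is \emph{tame} if $\ln\Psi$ is $1$-Lipschitz for $|\cdot|_*$.

Let $v\in\mathcal C^4(E)$ have bounded derivatives of orders $1$ to $4$. An \emph{envelope} of $v$ is a family $(\Psi_t)_{0<t\le T}$ of tame functions, piecewise constant in $t$, such that
\[
\big|\nabla^3v(w)[e^{i_1}_{s_1},e^{i_2}_{s_2},e^{i_3}_{s_3}]\big|\le\sum_{l=1}^3\Psi_{s_l}(w),\qquad
\big|\nabla^4v(w)[e^{i_1}_{s_1},e^{i_2}_{s_2},e^{i_3}_{s_3},w']\big|\le\frac{|w'|}A\sum_{l=1}^3\Psi_{s_l}(w)
\]
for all $w,w'\in E$, $s_l\in(0,T]$ and $i_l\in\{0,1\}$.
\end{definition}

Both notions are invariant under translations of $E$. The next lemma shows that the basic estimates on the Hawkes process survive multiplication by a tame function of the whole path. For constant $\Psi$, parts (b) and (c) are the usual bounds, as in \cite[Section 4.1]{Massat}.

\begin{lemma}\label{lem:tilt}
There is a non-negative $\psi\in\LL^1(\RR_+)$, independent of $T$, such that for $T$ large and every tame $\Psi$:
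\begin{enumerate}
\item[(a)] $\EE_s\Psi(Y+D_zY)\le2\,\EE_s\Psi(Y)$;
\item[(b)] $\EE[\lambda^i_t\Psi(Y)]\le C\,\EE\Psi(Y)$;
\item[(c)] $\EE_s[d_z(t)\Psi(Y)]\le y(x)^2\psi(t-s)\,\EE_s\Psi(Y)$;
\item[(d)] $\int y(x)\,\EE_s\big[|D_{(s,\theta,x)}Y|\,\Psi(Y)\big]\vartheta(dx)\le C\sqrt n\,\EE_s\Psi(Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\QQ$ have density $\Psi(Y)/\EE\Psi(Y)$ with respect to $\PP$. Put
\[
\EE^\QQ_sF:=\frac{\EE_s[F\Psi(Y)]}{\EE_s\Psi(Y)},\qquad\beta(z):=\frac{\EE_s\Psi(Y+D_zY)}{\EE_s\Psi(Y)} .
\]
For $V\ge0$ predictable, the Mecke formula gives
\[
\EE\Big[\Psi(Y)\int VdN\Big]=\int\EE[V(z)\Psi(Y+D_zY)]\,dz=\EE\Big[\Psi(Y)\int V\beta\,dz\Big].
\]
So $N$ has compensator $\beta(z)dz$ under $\QQ$. The same computation applies under $\EE_s^\QQ$ after time $s$.

Outside $\Bcal_z$ we have $|\Psi(Y+D_zY)-\Psi(Y)|\le2|D_zY|_*\Psi(Y)$. On $\Bcal_z$ we use $T^{-4}\le\Psi\le1$ and Lemma \ref{lem:shift}. This gives
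\begin{equation}\label{eq:beta}
|\beta(z)-1|\le2\min\Big\{T^{-\delta/2},\frac{\EE^\QQ_s|D_zY|}A\Big\}+T^{-16}.
\end{equation}
Fix $\beta_0\in(1,2]$ with $\beta_0\kappa<1$. For $T$ large, $\beta\le\beta_0$, which proves (a).

Let $K:=\beta_0\alpha m_{b,1}|\phi|$, whose integral is less than $1$. Taking $\QQ$-expectations in \eqref{eq:diff} gives $\EE^\QQ\lambda^i\le h(\mu)+K*\EE^\QQ\lambda^i$, whence (b). In the same way,
\[
\EE^\QQ_s|D_z\lambda^i_t|\le\alpha y(x)^2|\phi(t-s)|+\int_s^tK(t-u)\,\EE^\QQ_s|D_z\lambda^i_u|\,du .
\]
This proves (c), with $\psi:=2\alpha\sum_{j\ge0}K^{*j}*|\phi|$.

For (d), let $\Lambda$ be the supremum of $\int y(x)\EE^\QQ_s|D_{(s,\theta,x)}Y|\vartheta(dx)$ over $s$, $\theta$ and the past. It is finite by Lemma \ref{lem:shift}. Write
\[
D_zY=U(z)+\int_{t>s} W_z(z')\big(N(dz')-\beta(z')dz'\big)+\int_{t>s} W_z(z')(\beta(z')-1)\,dz' .
\]
The first term has norm at most $C\sqrt n\,y(x)$. By the $\LL^2$ isometry under $\QQ$, \eqref{eq:W} and (c), the norm of the second has $\EE_s^\QQ$-mean at most $C\sqrt n\,y(x)$. In the third, we integrate first in $x'$ using \eqref{eq:W} and \eqref{eq:beta}, and then apply (c). Altogether,
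\[
\EE^\QQ_s|D_zY|\le C\sqrt n\Big(y(x)+y(x)^2\Big(\frac\Lambda A+T^{-16}\Big)\Big).
\]
Multiplying by $y(x)$ and integrating gives $\Lambda\le C\sqrt n\,(1+\Lambda\, m_3(R)/A)$. By \eqref{eq:mom}, $\sqrt n\,m_3(R)/A\to0$. Hence $\Lambda\le C\sqrt n$.
\end{proof}

\begin{proposition}\label{prop:stein}
For $T$ large and every $v$ with envelope $(\Psi_t)$, the quantity \eqref{eq:S} satisfies
\[
|\mathcal S(v)|\le C\sqrt n\,RT^{-(3p+8)\delta}\int_0^T\EE\Psi_t(Y)\,dt .
\]
\end{proposition}

\begin{proof}
Define $(\Tcal\Psi)_s:=\Psi_s+\int_s^T\psi(t-s)\Psi_t\,dt$. The operator $\Tcal$ multiplies time integrals of non-negative families by at most $1+\|\psi\|_{\LL^1}$. The inequalities of Lemma \ref{lem:tilt} are linear in $\Psi$, so they extend to positive mixtures of tame functions, such as $(\Tcal\Psi)_s$ and $(\Tcal^2\Psi)_s$. Put $\hat y:=y+y^2/A$. By \eqref{eq:mom}, and because $y\le R$,
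\begin{equation}\label{eq:yhat}
\int y\hat y\,d\vartheta\le C,\qquad\int y^2\hat y\,d\vartheta\le\Big(1+\frac RA\Big)m_3(R)\le CRT^{-(3p+8)\delta}.
\end{equation}

\noindent\textbf{Step 1: The effect of one added point.}
Let $\Phi\in\mathcal C^1(E)$ have bounded gradient. Fix $z$, and abbreviate $V_t=\Delta_z(t-)$ and $W=W_z(z')$. The chain rule for the finite variation path $u\mapsto\Phi(Y+\Delta_z(u))$ gives
\[
\Phi(Y+D_zY)-\Phi(Y+U(z))=\int_{t>s}\big(\Phi(Y+V_t+W)-\Phi(Y+V_t)\big)N(dz')-\int_{t>s}\nabla\Phi(Y+V_t)[W]\,dz' .
\]
Adding the point $z'$ changes $Y$ into $Y+D_{z'}Y$, and leaves the predictable quantities $V_t$ and $W$ unchanged. So the Mecke formula yields
\begin{equation}\label{eq:response}
\EE_s\big[\Phi(Y+D_zY)-\Phi(Y+U(z))\big]=\EE_s\int_{t>s}\mathcal R(z')\,dz',
\end{equation}
where
\[
\mathcal R(z'):=\Phi(Y+V_t+D_{z'}Y+W)-\Phi(Y+V_t+D_{z'}Y)-\nabla\Phi(Y+V_t)[W].
\]

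\noindent\textbf{Step 2: Second derivatives.}
We claim that, for $\Phi=\nabla^2v(\cdot)[e^{i_1}_{s_1},e^{i_2}_{s_2}]$ and every $z$,
\begin{equation}\label{eq:level2}
\big|\EE_s[\Phi(Y+D_zY)-\Phi(Y)]\big|\le C\sqrt n\,\hat y(x)\,\EE_s\big[(\Psi_{s_1}+\Psi_{s_2}+(\Tcal\Psi)_s)(Y)\big].
\end{equation}
The bound on $\nabla^3v$ and tameness give $|\Phi(Y+U(z))-\Phi(Y)|\le Cy(x)(\Psi_{s_1}+\Psi_{s_2}+\Psi_s)(Y)$. It remains to bound \eqref{eq:response}. We write
\[
\mathcal R(z')=\int_0^1\big(\nabla\Phi(Y+V_t+D_{z'}Y+uW)-\nabla\Phi(Y+V_t)\big)[W]\,du .
\]
Outside $\Bcal_z\cup\Bcal_{z'}$, both arguments are within $|\cdot|_*$-distance $1$ of $Y$. There, the bound on $\nabla^4v$ and \eqref{eq:W} give
\[
|\mathcal R(z')|\le Cy(x')\chi_z(t,\theta')\,\frac{|D_{z'}Y|+\sqrt n\,y(x')}A\,(\Psi_{s_1}+\Psi_{s_2}+\Psi_t)(Y).
\]
Apply $\EE_t$ to the right-hand side, under which $\chi_z(t,\theta')$ is constant, and integrate in $x'$ using Lemma \ref{lem:tilt}(d). Then integrate in $\theta'$ and use Lemma \ref{lem:tilt}(c). The resulting contribution to \eqref{eq:response} is at most
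\[
C\sqrt n\,\frac{y(x)^2}A\int_s^T\psi(t-s)\,\EE_s\big[(\Psi_{s_1}+\Psi_{s_2}+\Psi_t)(Y)\big]dt .
\]
On $\Bcal_z\cup\Bcal_{z'}$ we use $|\mathcal R(z')|\le6y(x')\chi_z(t,\theta')$. By Lemma \ref{lem:shift}, applied at $z$ and at $z'$, this contributes at most $CT^{-20}y(x)^2\le CT^{-19}$. It is absorbed because $\Psi_s\ge T^{-4}$ and $\hat y\ge1$. This proves \eqref{eq:level2}.

\medskip\noindent\textbf{Step 3: First derivatives.}
We claim that, for $z=(s,\theta,x)$ and $\Phi=\nabla v(\cdot)[e^i_s]$,
\begin{equation}\label{eq:level1}
\big|\EE_s\big[\Phi(Y+D_zY)-\Phi(Y)-\nabla\Phi(Y)[U(z)]\big]\big|\le C\sqrt n\,y(x)^2\,\EE_s\big[(\Tcal^2\Psi)_s(Y)\big].
\end{equation}
Taylor's formula gives $|\Phi(Y+U(z))-\Phi(Y)-\nabla\Phi(Y)[U(z)]|\le Cy(x)^2\Psi_s(Y)$. Again it remains to bound \eqref{eq:response}. With $Y':=Y+V_t+D_{z'}Y$,
\[
\mathcal R(z')=\big(\Phi(Y'+W)-\Phi(Y')-\nabla\Phi(Y')[W]\big)+\big(\nabla\Phi(Y')-\nabla\Phi(Y+V_t)\big)[W].
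\]
Under $\EE_t$ the vectors $V_t$ and $W$ are constant, and $v(\cdot+V_t)$ has the envelope $(\Psi_u(\cdot+V_t))_u$. The first term is at most $Cy(x')^2\chi_z(t,\theta')(\Psi_s+\Psi_t)(Y')$ in modulus, and we apply Lemma \ref{lem:tilt}(a) to it. To the second we apply \eqref{eq:level2} at the point $z'$, for the function $v(\cdot+V_t)$ and with $(s_1,s_2)=(s,t)$. We obtain
\[
|\EE_t\mathcal R(z')|\le C\sqrt n\,y(x')\hat y(x')\chi_z(t,\theta')\,\EE_t\big[(\Psi_s+(\Tcal\Psi)_t)(Y+V_t)\big].
\]
By \eqref{eq:yhat}, the modulus of \eqref{eq:response} is therefore at most
\[
C\sqrt n\int_s^T\EE_s\big[d_z(t)\,(\Psi_s+(\Tcal\Psi)_t)(Y+V_t)\big]dt .
\]
Every tame $\Psi$ satisfies $\Psi(Y+V_t)\le3\Psi(Y)+\mathbf 1_{\Bcal_z}$. Lemma \ref{lem:tilt}(c) handles the first part. The second contributes at most $C\sqrt n\,T^{-20}$ by Lemma \ref{lem:shift}, and is absorbed as before. This proves \eqref{eq:level1}.

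\medskip\noindent\textbf{Step 4: Conclusion.}
Applying \eqref{eq:ibp} to each coordinate,
\[
\EE\nabla v(Y)[Y]=\int\EE\big[(\nabla v(Y+D_zY)-\nabla v(Y))[U(z)]\big]dz .
\]
Since $U(z)$ is predictable, \eqref{eq:level1} allows us to replace the right-hand side by
\begin{equation}\label{eq:second}
\int\EE\nabla^2v(Y)[U(z),U(z)]\,dz=\sum_{i,j}c_{ij}\int_0^T\EE\big[(\lambda^i_t\wedge\lambda^j_t)\nabla^2v(Y)[e^i_t,e^j_t]\big]dt .
\end{equation}
By Lemma \ref{lem:tilt}(b), the error is at most
\[
C\sqrt n\,m_3(R)\int_0^T\EE\big[(\lambda^0_s+\lambda^1_s)(\Tcal^2\Psi)_s(Y)\big]ds\le C\sqrt n\,m_3(R)\int_0^T\EE\Psi_t(Y)\,dt .
\]

It remains to replace $\lambda^i_t\wedge\lambda^j_t$ by its mean in \eqref{eq:second}. Its derivative $D_z$ is bounded by $d_z(t)$ in modulus, and vanishes unless $s<t$ and $\theta\le\lambda^0_s\vee\lambda^1_s$. Lemma \ref{lem:tilt}(c) with $\Psi\equiv1$ gives
\[
|\EE_sD_z(\lambda^i_t\wedge\lambda^j_t)|\le y(x)^2\psi(t-s)\ind{s<t}\ind{\theta\le\lambda^0_s\vee\lambda^1_s}.
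\]
Combining this with \eqref{eq:cov}, \eqref{eq:level2} and Lemma \ref{lem:tilt}(b), we get
\[
\big|\operatorname{Cov}\big(\lambda^i_t\wedge\lambda^j_t,\nabla^2v(Y)[e^i_t,e^j_t]\big)\big|\le C\sqrt n\Big(\int y^2\hat y\,d\vartheta\Big)\int_0^t\psi(t-s)\,\EE\big[(\Psi_t+(\Tcal\Psi)_s)(Y)\big]ds .
\]
Integrating in $t$ and using \eqref{eq:mom} and \eqref{eq:yhat} ends the proof.
\end{proof}

\subsection{Results on the Gaussian smoothing}

Let $f:E\to\RR$ be $1$-Lipschitz for $\|\cdot\|_\infty$, let $0<\tau<1$, and recall \eqref{eq:smooth} and $\tau_0=R^2T^{4\delta}A^{-p}$. The coordinates of $\Gamma_\tau$ are independent. Their variance at level $k$ is $\nu_{k,\tau}:=\tau\nu_k+\rho^2$, which is non-increasing in $k$. The function $f_\tau$ is smooth, and its derivatives of positive order are bounded.

\begin{lemma}\label{lem:env}
For $T$ large, $v_\tau$ has an envelope $(\Psi_t)$ such that, for all $w\in E$,
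\[
\int_0^T\Psi_t(w)\,dt\le\begin{cases}Cn^3T/\rho^2&\text{if }\tau<\tau_0,\\ Cn^3/\tau&\text{if }\tau\ge\tau_0.\end{cases}
\]
\end{lemma}

\begin{proof}
If $(\Psi_t)$ is an envelope of $f_\tau$, then $(\Psi_t(\sqrt{1-\tau}\,\cdot))$ is an envelope of $v_\tau$. So it suffices to treat $f_\tau$.

By Rademacher's theorem, $\partial_{k,j}f:=\nabla f[S_{k,j}]$ exists almost everywhere. For any choice of signs, $\|\sum_j\pm S_{k,j}\|_\infty=1$. Hence $\sum_j|\partial_{k,j}f|\le1$ at each level $k$, and
\begin{equation}\label{eq:q}
q_{k,j}(w):=\EE|\partial_{k,j}f(w+\Gamma_\tau)|+T^{-2}\qquad\text{satisfies}\qquad\sum_jq_{k,j}\le2 .
\end{equation}

Let $|w|_\tau^2:=\sum_{k,j}w_{k,j}^2/\nu_{k,\tau}$, where the $w_{k,j}$ are the coordinates of $w$. Let $u:E\to[-1,1]$ be measurable, $\bar u:=\EE u(\cdot+\Gamma_\tau)$ and $1\leq m\le3$. Differentiating the Gaussian density gives $\nabla^m\bar u(w)[w_1,\dots,w_m]=\EE[u(w+\Gamma_\tau)\mathcal H]$. Here $\mathcal H$ is the Wick product of $m$ centered Gaussian variables with standard deviations $|w_l|_\tau$, so $\|\mathcal H\|_n\le Cn^{m/2}\prod_l|w_l|_\tau$. H\"older's inequality and $T^{2/n}\le C$ give
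\begin{equation}\label{eq:gauss}
|\nabla^m\bar u(w)[w_1,\dots,w_m]|\le Cn^{m/2}\big(\EE|u(w+\Gamma_\tau)|+T^{-2}\big)\prod_{l=1}^m|w_l|_\tau .
\end{equation}

Now let $w_l=e^{i_l}_{s_l}$ for $l=1,2,3$. Denote by $w_l^k$, $w_l^{\le k}$ and $w_l^{<k}$ its parts of level $k$, at most $k$ and less than $k$. Sorting the terms by their finest direction,
\[
\nabla^3f_\tau[w_1,w_2,w_3]=\sum_{k=0}^n\Big(\nabla^3f_\tau[w_1^k,w_2^{\le k},w_3^{\le k}]+\nabla^3f_\tau[w_1^{<k},w_2^k,w_3^{\le k}]+\nabla^3f_\tau[w_1^{<k},w_2^{<k},w_3^k]\Big).
\]
In each term, $w_l^k$ is $S_{k,j(k,s_l)}$ times a number of modulus at most $1$. The two other directions have squared $|\cdot|_\tau$-norm at most $(n+1)/\nu_{k,\tau}$. Apply \eqref{eq:gauss} with $m=2$ and $u=\partial_{k,j(k,s_l)}f$. The term is then at most $Cn^2q_{k,j(k,s_l)}/\nu_{k,\tau}$ in modulus. So the first inequality of Definition \ref{def:env} holds with
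\[
\Psi_t:=C_1n^2\sum_{k=0}^n\frac{q_{k,j(k,t)}}{\nu_{k,\tau}},
\]
for a suitable constant $C_1\geq1$. By \eqref{eq:gauss} with $m=3$, a fourth direction $w'$ costs an additional factor $C\sqrt n\,|w'|/\rho\le|w'|/A$. This gives the second inequality. For $T$ large we also have
\[
T^{-4}\le\Psi_t\le Cn^3/\rho^2\le1 .
\]

If $\tau<\tau_0$, we replace $\Psi_t$ by the constant $Cn^3/\rho^2$, which is tame.

Suppose $\tau\ge\tau_0$. Then $\nu_{k,\tau}\ge\tau_0A^p/4=R^2T^{4\delta}/4$ for $k\le n_1$. For all $k$, $\nu_{k,\tau}\ge\rho^2=A^2T^{4\delta}$. Thus $|w|_\tau\le2T^{-\delta}|w|_*$. By \eqref{eq:gauss} with $m=1$ and $u=|\partial_{k,j}f|$,
\[
|\nabla q_{k,j}[w]|\le C\sqrt n\,T^{-\delta}|w|_*\,q_{k,j}\le|w|_*\,q_{k,j}.
\]
So each $\Psi_t$ is tame. Finally, \eqref{eq:q} and $|I_{k,j}|\le4\nu_k$ give
\[
\int_0^T\Psi_t\,dt=C_1n^2\sum_{k=0}^n\sum_j\frac{|I_{k,j}|\,q_{k,j}}{\nu_{k,\tau}}\le\frac{Cn^3}\tau .\qedhere
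\]
\end{proof}

\begin{lemma}\label{lem:var}
For every deterministic $a\in\LL^2(0,T)$, $w\in E$ and $i,j\in\{0,1\}$,
\[
\Big|\int_0^Ta_t\,\nabla^2v_\tau(w)[e^i_t,e^j_t]\,dt\Big|\le\frac4{\sqrt\tau}\|a\|_{\LL^2(0,T)} .
\]
\end{lemma}

\begin{proof}
Since $\nabla^2v_\tau(w)=\nabla^2f_\tau(\sqrt{1-\tau}\,w)$, it suffices to treat $f_\tau$. Let $B^0,B^1$ be independent Brownian motions. As $P_0B$ and $P_1B$ are independent, $G:=\int_0^Te^0_t\,dB^0_t+\int_0^Te^1_t\,dB^1_t$ has the law of $\Pi_nB$. Put
\[
Z:=\int_0^Ta_te^i_t\,dB^j_t=P_i\Big(\int_0^\cdot a_t\,dB^j_t\Big).
\]
The function $f_0$ is smooth and $1$-Lipschitz, and $f_\tau=\EE f_0(\cdot+\sqrt\tau G)$. Gaussian integration by parts gives
\[
\sqrt\tau\int_0^Ta_t\,\nabla^2f_\tau(w)[e^i_t,e^j_t]\,dt=\EE\nabla f_0(w+\sqrt\tau\,G)[Z].
\]
The right-hand side is at most $\EE\|Z\|_\infty$ in modulus. The operator $P_i$ has norm at most $2$ for $\|\cdot\|_\infty$, so Doob's inequality gives $\EE\|Z\|_\infty\le4\|a\|_{\LL^2(0,T)}$.
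\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BDHM} E. Bacry, S. Delattre, M. Hoffmann and J.-F. Muzy, Some limit theorems for Hawkes processes and application to financial statistics, \emph{Stochastic Process. Appl.} 123 (2013).
\bibitem{Barbour} A. D. Barbour, Stein's method for diffusion approximations, \emph{Probab. Theory Related Fields} 84 (1990).
\bibitem{BLW} I. Berkes, W. Liu and W. B. Wu, Koml\'os--Major--Tusn\'ady approximation under dependence, \emph{Ann. Probab.} 42 (2014).
\bibitem{BCDM} E. Besan\c con, L. Coutin, L. Decreusefond and P. Moyal, Diffusive limits of Lipschitz functionals of Poisson measures, \emph{Ann. Appl. Probab.} 34 (2024).
\bibitem{BM} P. Br\'emaud and L. Massouli\'e, Stability of nonlinear Hawkes processes, \emph{Ann. Probab.} 24 (1996).
\bibitem{Chat} S. Chatterjee, A new approach to strong embeddings, \emph{Probab. Theory Related Fields} 152 (2012).
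\bibitem{CW} Z. Cheng and H. Wang, Functional central limit theorems for multivariate nonlinear Hawkes processes, arXiv:2612.27784 (2026).
\bibitem{CD} L. Coutin and L. Decreusefond, Donsker's theorem in Wasserstein-1 distance, \emph{Electron. Commun. Probab.} 25 (2020).
\bibitem{CMR} L. Coutin, B. Massat and A. R\'eveillac, Normal approximation of functionals of point processes: application to Hawkes processes, \emph{Electron. J. Probab.} 31 (2026).
\bibitem{Hawkes} A. G. Hawkes, Spectra of some self-exciting and mutually exciting point processes, \emph{Biometrika} 58 (1971).
\bibitem{HHKR} C. Hillairet, L. Huang, M. Khabou and A. R\'eveillac, The Malliavin--Stein method for Hawkes functionals, \emph{ALEA} 19 (2022).
\bibitem{HX} U. Horst and W. Xu, Functional limit theorems for marked Hawkes point measures, \emph{Stochastic Process. Appl.} 134 (2021).
\bibitem{KZ} D. Karabash and L. Zhu, Limit theorems for marked Hawkes processes with application to a risk model, \emph{Stoch. Models} 31 (2015).
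\bibitem{KMT} J. Koml\'os, P. Major and G. Tusn\'ady, An approximation of partial sums of independent RV's and the sample DF, I and II, \emph{Z. Wahrsch. Verw. Gebiete} 32 (1975) and 34 (1976).
\bibitem{LP} G. Last and M. Penrose, Poisson process Fock space representation, chaos expansion and covariance inequalities, \emph{Probab. Theory Related Fields} 150 (2011).
\bibitem{LPbook} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.
\bibitem{LW} X. Li and W. B. Wu, Sharp dependence conditions for Koml\'os--Major--Tusn\'ady approximation of stationary processes, arXiv:2612.25775 (2026).
\bibitem{MR} C. Marinelli and M. R\"ockner, On maximal inequalities for purely discontinuous martingales in infinite dimensions, \emph{S\'eminaire de Probabilit\'es XLVI}, Springer, 2014.
\bibitem{Massat} B. Massat, Limit theorems for non linear (compound marked) Hawkes processes, arXiv:2601.18236 (2026).
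\bibitem{Massat2} B. Massat, Gaussian approximation for the integrated intensity of counting processes: application to Hawkes processes, arXiv:2610.19737 (2026).
\bibitem{Massoulie} L. Massouli\'e, Stability results for a general class of interacting point processes dynamics, and applications, \emph{Stochastic Process. Appl.} 75 (1998).
\bibitem{PSTU} G. Peccati, J. L. Sol\'e, M. S. Taqqu and F. Utzet, Stein's method and normal approximation of Poisson functionals, \emph{Ann. Probab.} 38 (2010).
\bibitem{Sakh} A. I. Sakhanenko, Estimates in the invariance principle in terms of truncated power moments, \emph{Siberian Math. J.} 47 (2006).
\bibitem{Torrisi} G. L. Torrisi, Gaussian approximation of nonlinear Hawkes processes, \emph{Ann. Appl. Probab.} 26 (2016).
\bibitem{Zhu} L. Zhu, Central limit theorem for nonlinear Hawkes processes, \emph{J. Appl. Probab.} 50 (2013).
\end{thebibliography}

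\end{document}
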